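# When Confounding Makes the Efficient Estimator of a Potential Mean Outlier-Resistant

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-resistant estimators of a potential mean commonly assume a symmetric potential outcome, and their resistance is thought to cost efficiency. We ask how large this cost is, and find that it can be zero. We derive the semiparametric efficiency bound under marginal symmetry. With Gaussian covariates and outcome and a monotone single-index propensity score with link $F$, the efficient estimating function, when nonzero, is bounded if and only if $\int_{-\infty}^0F(t)\,dt<\infty$. The logit and probit links meet this condition, and no link bounded away from zero does. A combination of density power estimating functions attains the smallest variance compatible with a prescribed sensitivity to covariate-dependent contamination. As logistic confounding grows, full efficiency becomes compatible with the sensitivity of the median. In this limit the doubly robust median has efficiency $\pi/4$, whereas the doubly robust mean and every single density power estimator have efficiency zero.

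## 1 Introduction

The inverse probability weighting (IPW) and doubly robust (DR) estimators of the average treatment effect (ATE) can be ruined by a few outlying outcomes. Cantoni and de Luna (2018) proposed bounded-influence versions, tuned to lose about 5% in efficiency. Harada and Fujisawa (2021) proposed density power versions, DP-IPW and DP-DR, assuming that the potential outcome is marginally symmetric. Their tuning parameter $\gamma$ is presented as trading efficiency for resistance. This agrees with the classical theory, in which the efficient estimating function for a Gaussian location is unbounded (Hampel et al., 1986).

Their Tables 2 and 3 contain a small anomaly. On clean Gaussian data, moving from the mean to $\gamma=0.1$ lowers the root mean square error, from 0.222 to 0.218 for IPW and from 0.184 to 0.183 for DR. We therefore ask what the best estimating function is under their symmetry assumption, and whether resistance costs anything at all.

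Without covariates, the efficient function for a center of symmetry is the location score (Stone, 1975). The estimator of Beran (1978) is efficient and stable under small Hellinger perturbations, but efficiency at the Gaussian law still forces an unbounded influence function. Athey et al. (2023) adapt to the outcome density in randomized experiments, and Kim (2026) gains efficiency from a structured model with non-Gaussian errors. Our gain comes from confounding and is present for Gaussian outcomes. Work on weak overlap, including Khan and Tamer (2010) for means and Avella Medina et al. (2025) for quantiles, studies the harm done by small propensity scores. Here they are the source of resistance. To our knowledge, it has not been shown before that confounding can remove the conflict between efficiency and bounded influence.

Section 2 gives the setting and Section 3 the efficiency bound. Section 4 determines when the efficient function is bounded. Section 5 constructs an estimator, and Section 6 compares the existing ones with the bound. Proofs are in the Appendix.

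## 2 Preliminaries

### 2.1 Potential Outcome and Symmetry

Let $X\in\mathbb R^d$ be the confounder and $T$ a binary treatment. We assume consistency and $Y^{(1)}\perp T\mid X$, and use $n$ i.i.d. copies of $O=(X,T,TY)$. Write
$$p(x)=P(T=1\mid X=x),\qquad r=(1-p)/p,\qquad Z=Y^{(1)}-\mu .$$

**Assumption 1.** We have $0<p(X)<1$, and $Z$ has a positive conditional density given $X$. The marginal density $f$ of $Z$ is even and absolutely continuous, and $s=-f'/f$ belongs to $L^2(f)$.

Regularity and efficiency always refer to the model defined by Assumption 1. The target $\mu$ is the potential mean whenever that mean exists.

### 2.2 DR M-estimators

For odd $\psi\in L^2(f)$, put $m_\psi(X)=E[\psi(Z)\mid X]$. The associated DR estimating function is
$$D_\psi=\frac{T}{p(X)}\{\psi(Z)-m_\psi(X)\}+m_\psi(X).$$
Let $\langle\psi,\phi\rangle=E[\psi(Z)\phi(Z)]$, and let $Z'$ be a conditionally independent copy of $Z$ given $X$. Define
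$$Q(\psi,\phi)=\langle\psi,\phi\rangle+\tfrac12E\big[r(X)\{\psi(Z)-\psi(Z')\}\{\phi(Z)-\phi(Z')\}\big].\tag{1}$$
Then
$$Q(\psi):=Q(\psi,\psi)=ED_\psi^2=\langle\psi,\psi\rangle+E[r\operatorname{Var}(\psi(Z)\mid X)].$$
With correct nuisance models, the DR M-estimator has the usual asymptotic variance $V(\psi)=Q(\psi)/\langle\psi,s\rangle^2$. The DP-DR estimator with Gaussian weight corresponds to
$$h_\gamma(z)=ze^{-\gamma z^2/2}.$$
The DR mean corresponds to $h_0$, and the DR median to the sign function.

### 2.3 Resistance to Vertical Outliers

We use the heterogeneous contamination of Harada and Fujisawa (2021), on the shrinking scale of Rieder (1994). Given $X=x$, a treated outcome is replaced with probability $\varepsilon_n(x)\le\eta/\sqrt n$ by a draw from an arbitrary law $\delta_n(\cdot\mid x)$. The outliers need not be far from the clean data.

Consider an estimator that is regular and asymptotically linear on clean data, with asymptotic variance $V$. We call it **$B$-resistant** if, for every $\eta>0$ and every such contamination sequence,
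$$\sqrt n(\hat\mu-\mu)=G_n+R_n,\qquad G_n\overset d\to N(0,V),\qquad |R_n|\le\eta B+o_p(1).$$
Thus $B$ bounds the gross-error sensitivity to vertical outliers.

## 3 The Efficient Estimating Function

Let $\mathcal H$ be the space of odd $\psi$ with $Q(\psi)<\infty$. The first result is an application of the missing-data theory of Robins et al. (1994).

**Theorem 1.** *There is a unique $\psi^*\in\mathcal H$ such that*
$$Q(\psi^*,\phi)=\langle s,\phi\rangle\quad\text{for all }\phi\in\mathcal H.\tag{2}$$
*The efficient score for $\mu$ is $D_{\psi^*}$, and the efficient information is $I^*=Q(\psi^*)$. The influence function of every regular asymptotically linear estimator is $D_\psi$ for some $\psi\in\mathcal H$ with $\langle\psi,s\rangle=1$. In particular, $1/I^*=\min_\psi V(\psi)$ when $I^*>0$.*

To read (2) pointwise, define
$$J(z,A)=\tfrac12E[r1\{Z'\in A\}\mid Z=z]+\tfrac12E[r1\{-Z'\in A\}\mid Z=-z],$$
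and let $\lambda(z)=J(z,\mathbb R)$.

**Lemma 1.** *If $|\psi^*|\le M$, then for almost every $z$ with $\lambda(z)<\infty$,*
$$\psi^*(z)+\int\{\psi^*(z)-\psi^*(v)\}J(z,dv)=s(z).\tag{3}$$
*Consequently $|s|\le M(1+2\lambda)$ almost everywhere.*

Under strict positivity $\lambda$ is bounded, so an unbounded score forces an unbounded $\psi^*$. This is the classical situation.

Otherwise $\lambda(z)$ may grow with $|z|$. Equation (3) is the resolvent equation of a process that jumps at rate $\lambda$. If this process returns from infinity quickly, it spends little time where $s$ is large, and $\psi^*$ can be bounded. The next section makes this precise.

## 4 Outlier Resistance of the Efficient Function

### 4.1 A General Criterion

For $A\subset[0,\infty)$, put $\nu(A)=E[(1+|s(Z)|)1\{|Z|\in A\}]$.

**Theorem 2.** *Suppose there are $0=z_0<z_1<\cdots\to\infty$, positive $\ell_j\to0$, and positive summable $d_j$ such that, for every $j\ge1$:*

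*(a) $\nu[z_j,\infty)\le\ell_{j+1}/2$;*

*(b) whenever $\nu(A)\le\ell_j$, for almost every $z\in[z_{j-1},z_j)$,*
$$E\big[r1\{|Z'|\notin A\}\,\big|\,|Z|=z\big]\ge\frac{1+|s(z)|}{d_j}.$$

*Then $\psi^*$ is essentially bounded.*

The criterion requires only lower bounds on $r$. The proof is a level-set argument in the style of Stampacchia (1965).

### 4.2 Gaussian Outcomes

We now evaluate $\psi^*$ at a family of laws that includes, after scaling, the Gaussian simulation design of Harada and Fujisawa (2021). The statistical model remains that of Assumption 1.

**Assumption 2.** Let $X\sim N(0,I_d)$ and $Z=\beta^TX+\sigma e$, where $e\sim N(0,1)$ is independent of $X$ and $\varrho:=|\beta|^2=1-\sigma^2\in(0,1)$. Let $p(x)=F(\alpha^Tx)$, where $|\alpha|=1$ and $F:\mathbb R\to(0,1)$ is nondecreasing. Assume that $\kappa:=|\alpha^T\beta|>0$ and that
$$\vartheta=\lim_{t\to\infty}2t^{-2}\log\{1/F(-t)\}\in[0,\infty]$$
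exists.

Here $s(z)=z$, so the full-data efficient estimator is the sample mean.

**Theorem 3.** *Let Assumption 2 hold.*

*(i) If $\vartheta<1/(1-\kappa^2)$, then $I^*>0$, and*
$$\psi^*\text{ is essentially bounded}\iff\int_{-\infty}^0F(t)\,dt<\infty .$$

*(ii) If $\vartheta>1/(1-\kappa^2)$, then $I^*=0$.*

For a probit link $\Phi(at)$ we have $\vartheta=a^2$. The variance $1+\sigma^2Er$ of the DR mean is infinite for $a>1$. Under symmetry, the information stays positive for all $a<(1-\kappa^2)^{-1/2}$.

The phenomenon persists when the two arms are optimized jointly for the ATE.

**Corollary 1.** *Suppose both standardized potential outcomes are unconfounded and satisfy Assumption 2, with their own $\beta$ and $\sigma$. Suppose also that $E[1/p+1/(1-p)]<\infty$ and $\int_{-\infty}^0F+\int_0^\infty(1-F)<\infty$. Among differences of two DR M-estimators, the variance is minimized by a pair of bounded functions. The minimum is strictly smaller than the nonparametric bound of Hahn (1998).*

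### 4.3 Summary

| Link $F$ | Information $I^*$ | Efficient function $\psi^*$ |
|---|---|---|
| Bounded away from zero, or Cauchy | positive | unbounded |
| Logit, or Student $t$ with more than one degree of freedom | positive | bounded |
| Probit, $0<a^2<1/(1-\kappa^2)$ | positive | bounded |
| Probit, $a^2>1/(1-\kappa^2)$ | zero | zero |

## 5 A Feasible Estimator and Its Asymptotic Properties

We return to Assumption 1 and suppose that $E[1/p]<\infty$. For $B>1/E|s(Z)|$, let $\psi_B$ be the minimizer of $Q$ over
$$\mathcal C_B=\{\psi\text{ odd}:\|\psi\|_\infty\le B,\ \langle\psi,s\rangle\ge1\},$$
and put $V_B=Q(\psi_B)$. This is Hampel's problem for the present model.

The estimator uses sample splitting (Schick, 1986; Chernozhukov et al., 2018) and needs no outcome model. Split the data into four equal folds, with empirical means $\mathbb P_1,\dots,\mathbb P_4$. Put $K=\lceil\log n\rceil$, and let $\iota_1,\iota_2,\dots$ enumerate the indicators of half-open boxes in $\mathbb R^d$ with rational vertices.

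1. From $(X,T)$ in fold 1, obtain $\hat p$ with
$$\int p\,(1/\hat p-1/p)^2\,dP_X=O_p(n^{-1}).\tag{4}$$
This holds for a known propensity score, and for correctly specified logistic regression with Gaussian covariates. Put $\hat W=T/\hat p(X)$.

2. Solve $\mathbb P_2[\hat W\tanh(Y-\tilde\mu)]=0$ for $\tilde\mu$.

3. Put $\hat D_{\psi,m}=\hat W\{\psi(Y-\tilde\mu)-m(X)\}+m(X)$. Let $(\hat\psi,\hat m)$ minimize $\mathbb P_3\hat D_{\psi,m}^2$ over $\psi=\sum_{k=1}^Kc_kh_k$ and $m=\sum_{k=1}^Kc'_k\iota_k$, subject to
$$\|c\|_1,\|c'\|_1\le K,\qquad\|\psi\|_\infty,\|m\|_\infty\le B,\qquad\mathbb P_3[\hat W\psi'(Y-\tilde\mu)]\ge1 .$$
This is a convex program. If it is infeasible, take $\hat\psi=\hat m=0$.

4. Compute $\tilde\mu+\mathbb P_4\hat D_{\hat\psi,\hat m}$. Define $\hat\mu_B$ as the average of this quantity over the four cyclic rotations of the folds.

**Theorem 4.** *Suppose $E[1/p]<\infty$ and $B>1/E|s(Z)|$.*

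*(i) Every $B$-resistant estimator has asymptotic variance at least $V_B$.*

*(ii) Under (4), $\hat\mu_B$ is $B$-resistant and has asymptotic variance $V_B$.*

*(iii) $V_B=1/I^*$ if and only if $B\ge\|\psi^*\|_\infty/I^*$.*

Theorems 3 and 4 answer our question. Note that $E[1/p]<\infty$ implies $\vartheta\le1$.

**Corollary 2.** *Suppose Assumption 2, $E[1/p]<\infty$ and (4) hold. An estimator that is efficient and $B$-resistant for some finite $B$ exists if and only if $\int_{-\infty}^0F<\infty$. In that case $\hat\mu_B$ is such an estimator for every sufficiently large $B$.*

**Remark.** These guarantees concern contamination of order $n^{-1/2}$. We make no claim for a fixed contamination ratio. We also do not construct an efficient estimator when $E[1/p]=\infty$.

## 6 Comparison under Logistic Confounding

Let Assumption 2 hold with $F(t)=1/(1+e^{-at})$, $a>0$, and put $c=a\kappa$. No estimator is $B$-resistant for $B<1/E|Z|=\sqrt{\pi/2}$, which is the sensitivity of the median.

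**Theorem 5.**

*(i) For every $a>0$, as $\gamma\downarrow0$,*
$$V(h_\gamma)=1+\sigma^2e^{a^2/2}-3\sigma^2c^2e^{a^2/2}\gamma+O(\gamma^2).$$

*In (ii)–(iv), fix $\alpha$ and $\beta$ and let $a\to\infty$.*

*(ii) The efficiency bound satisfies*
$$\frac1{I^*}\sim v_a:=\Big(\frac\pi2\Big)^{3/2}\frac{e^{a^2(1-\kappa^2)/2}}{a\kappa}.$$
*The function $\tanh(cz)$ has variance asymptotic to $v_a$. Hence $I^*V_B\to1$ for every fixed $B>\sqrt{\pi/2}$.*

*(iii) The efficiency $1/\{I^*V(\operatorname{sign})\}$ of the DR median tends to $\pi/4$.*

*(iv) Any $\psi_a$ with $\langle\psi_a,s\rangle=1$ and $V(\psi_a)=O(v_a)$ converges to $\sqrt{\pi/2}\operatorname{sign}$ in $L^2(f)$. In particular,*
$$\sup_{\gamma\ge0}\frac1{I^*V(h_\gamma)}\to0 .$$

Part (i) agrees with the DR entry of the anomaly noted in the Introduction. Parts (ii) and (iv) show that combining density power functions can be better than the best single $\gamma$ by an arbitrarily large factor.

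At the other extreme, $\lambda(z)=e^{a^2(1-\kappa^2)/2}\cosh(cz)$ and $I^*\le1$. Lemma 1 near $z=1/c$ then shows that $\|\psi^*\|_\infty/I^*\to\infty$ as $a\to0$. The classical conflict returns as confounding disappears.

## References

- Athey, S., Bickel, P. J., Chen, A., Imbens, G. W. and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. *J. R. Stat. Soc. B* 85.
- Avella Medina, M., Davis, R. A. and Samorodnitsky, G. (2025). Estimating quantile treatments without strict overlap. arXiv:2506.18215.
- Beran, R. (1978). An efficient and robust adaptive estimator of location. *Ann. Statist.* 6.
- Cantoni, E. and de Luna, X. (2018). Robust semiparametric inference with missing data. arXiv:1803.08764.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.
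- Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). *Robust Statistics*. Wiley.
- Harada, K. and Fujisawa, H. (2021). Outlier-resistant estimators for average treatment effect in causal inference. arXiv:2106.13946.
- Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.
- Kim, M. (2026). Structured semiparametric estimation of average treatment effects with treatment-specific non-Gaussian error distributions. arXiv:2604.07770.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.
- Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.
- Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* 14.
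- Stampacchia, G. (1965). Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* 15.
- Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Appendix A: Proofs for the Efficiency Bound

### A.1 Proof of Theorem 1

A $Q$-Cauchy sequence converges in $L^2(f)$, and hence almost everywhere along a subsequence. Fatou's lemma in (1) gives convergence in $Q$, so $\mathcal H$ is a Hilbert space. Since $\phi\mapsto\langle s,\phi\rangle$ is continuous on it, the Riesz theorem gives (2).

Parametrize the full-data law by $\mu$, $f$, the law of $X$ given $Y^{(1)}$, and $p$. These vary independently. The score for $\mu$ is $s(Z)$. Bounded multiplicative perturbations give the following nuisance scores, whose span is dense among all nuisance scores:

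- $a(Z)$, with $a$ smooth, even and centered;
- $b(X,Z)$, with $E[b\mid Z]=0$;
- $(T-p)k(X)$.

Observed-data scores are their conditional expectations given $O$ (van der Vaart, 1998, Chap. 25).

Let $D=Tu(X,Z)+(1-T)v(X)$ be centered, square integrable and orthogonal to the nuisance scores. The first two families force
$$E[D\mid X,Z]=pu+(1-p)v=\psi(Z)$$
with $\psi$ odd. The third forces $E[u\mid X]=v$. Hence $v=m_\psi$ and $D=D_\psi$, with $\psi\in\mathcal H$. Conversely, every such $D_\psi$ is orthogonal to the nuisance scores.

The orthogonal complement of the nuisance tangent space is therefore isometric to $\mathcal H$. Since $E[D_\phi s(Z)]=\langle s,\phi\rangle$, equation (2) says that the projection of the location score on this complement is $D_{\psi^*}$. Influence functions of regular asymptotically linear estimators lie in the complement and have inner product one with the location score. The last assertion follows by Cauchy–Schwarz. ∎

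### A.2 Proof of Lemma 1

Let $\phi$ be bounded, odd and supported on $\{\lambda\le L\}$. Then $Q(\phi)\le E[\phi^2(1+\lambda)]<\infty$. By exchangeability of $Z$ and $Z'$, the second term of $Q(\psi^*,\phi)$ equals the absolutely convergent expectation
$$E[r\phi(Z)\{\psi^*(Z)-\psi^*(Z')\}].$$
The odd part of $z\mapsto E[r\{\psi^*(Z)-\psi^*(Z')\}\mid Z=z]$ is the integral in (3). Since $\phi$ and $L$ are arbitrary, (2) gives (3). ∎

## Appendix B: Proofs for Outlier Resistance

### B.1 Proof of Theorem 2

Write $\psi=\psi^*$ and $A_t=\{z\ge0:|\psi(z)|>t\}$. For $t,u>0$, define
$$\chi(v)=\operatorname{sign}(v)\min\{(|v|-t)_+/u,\,1\}.$$
This function is odd, nondecreasing and Lipschitz, so $\chi\circ\psi\in\mathcal H$.

Use $\phi=\chi\circ\psi$ in (2). All integrands in (1) are then nonnegative. Keep only the event $|\psi(Z)|>t\ge|\psi(Z')|$ and the event with $Z$ and $Z'$ exchanged. This gives
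$$E\big[r\,|\chi(\psi(Z))|\,(t-|\psi(Z')|)_+\big]\le\langle s,\chi\circ\psi\rangle\le\nu(A_t).$$
Letting $u\downarrow0$,
$$E\big[r\,1\{|Z|\in A_t\}\,(t-|\psi(Z')|)_+\big]\le\nu(A_t).\tag{5}$$

Put $t_j=\inf\{t\ge0:\nu(A_t)\le\ell_j\}$. Then $t_j<\infty$ and $\nu(A_{t_j})\le\ell_j$. Fix $k\ge1$ and $0<t<t_{k+1}$, so that $\nu(A_t)>\ell_{k+1}$. Applying (b) with $A=A_{t_j}$ in (5) yields
$$\sum_{j=1}^k\nu\big(A_t\cap[z_{j-1},z_j)\big)\frac{(t-t_j)_+}{d_j}\le\nu(A_t).$$
By (a), the measures on the left sum to at least $\nu(A_t)/2$. Hence $t\le t_j+2d_j$ for some $j\le k$, and so
$$t_{k+1}\le\max_{j\le k}(t_j+2d_j).$$
By induction, $t_k\le M:=t_1+2\sum_jd_j$ for all $k$. Thus $\nu(A_M)\le\ell_k\to0$. ∎

### B.2 Proof of Theorem 3

Put $S=-\alpha^TX$ and $R(t)=1/F(-t)-1$. Then $r=R(S)$, with $R$ positive and nondecreasing, and
$$\int_{-\infty}^0F<\infty\iff\int_0^\infty\frac{dt}{R(t)}<\infty.$$
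Replacing $Z$ by $-Z$ leaves $Q$ unchanged, so we may assume $\operatorname{Corr}(S,Z)=\kappa$. Given $Z=z$, we have
$$S\sim N(\kappa z,1-\kappa^2),\qquad Z'\sim N(\varrho z,1-\varrho^2).$$
The function $w(z)=E[r\mid Z=z]$ is nondecreasing, and $\lambda(z)\le w(z)$ for $z\ge0$.

*Positive information.* If $\vartheta<1/(1-\kappa^2)$, then $w$ is finite everywhere. Hence $z1\{|z|\le1\}\in\mathcal H$, and $I^*>0$.

*Sufficiency.* Suppose $\int_0^\infty dt/R<\infty$. Put $C=(1-\varrho^4)^{-1/2}$ and $\theta=2\varrho^2/(1+\varrho^2)<1$. The likelihood ratio of $N(\varrho z,1-\varrho^2)$ to $N(0,1)$ has second moment $Ce^{\theta z^2/2}$. By Cauchy–Schwarz,
$$P(|Z'|\in A\mid Z=z)^2\le Ce^{\theta z^2/2}\nu(A).$$
Choose $\zeta>1$ with $\theta\zeta^2<1$, and for $j\ge1$ set
$$z_j=z_1\zeta^{j-1},\qquad\ell_j=\frac{e^{-\theta z_j^2/2}}{16C},\qquad d_j=\frac{8(1+z_j)}{R(\kappa z_{j-1})}.$$
Since $\nu[z,\infty)\le2e^{-z^2/2}$, condition (a) holds when $z_1$ is large.

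Let $z\in[z_{j-1},z_j)$ and $\nu(A)\le\ell_j$. Given $Z=z$, the event $\{S\ge\kappa z,\ |Z'|\notin A\}$ has probability at least $1/2-1/4$. The left side of (b) is therefore at least $R(\kappa z)/8$, which proves (b). Finally, $\sum d_j<\infty$ by Cauchy condensation. Theorem 2 applies.

*Necessity.* Suppose that $|\psi^*|\le M$ but $\int_0^\infty dt/R=\infty$. Then $\vartheta=0$, so $E[r^2\mid Z=\pm z]=e^{o(z^2)}$. Fix $0<c_1<\varrho<c_2<1$. Cauchy–Schwarz and Gaussian tail bounds give, as $z\to\infty$,
$$J\big(z,[c_1z,c_2z]^c\big)\to0,\qquad E[r1\{S>z\}\mid Z=z]\to0.$$
Choose $z_*\ge6M$ so that, for $z\ge z_*$, the first quantity is at most one and $w(z)\le2R(z)$.

Let $\mathcal G$ be the set of full measure on which (3) holds. For $z\in\mathcal G$ with $z\ge z_*$,
$$\int_{c_1z}^{c_2z}\{\psi^*(z)-\psi^*(v)\}J(z,dv)\ge z-3M\ge z/2.$$
The measure $J(z,\cdot)$ is absolutely continuous and has mass at most $w(z)$. So some $v\in\mathcal G\cap[c_1z,c_2z]$ satisfies
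$$\psi^*(z)-\psi^*(v)\ge\frac z{2w(z)}.$$
Start at any large $v_0\in\mathcal G$ and repeat this step until $v_N<z_*$. Telescoping, and using $v_{k-1}\le v_k/c_1$ and the monotonicity of $w$,
$$4M\ge\sum_{k=0}^{N-1}\frac{v_k}{w(v_k)}\ge c_1\sum_{k=1}^{N-1}\int_{v_k}^{v_{k-1}}\frac{dv}{w(v)}\ge\frac{c_1}2\int_{z_*/c_1}^{v_0}\frac{dv}{R(v)}.$$
Letting $v_0\to\infty$ gives a contradiction.

*Zero information.* Let $\psi\in L^2(f)$ be odd and nonzero, and choose $L$ with $\int_{-L}^L\psi^2dz>0$. By oddness, $\int_{-L}^L(\psi-k)^2dz\ge\int_{-L}^L\psi^2dz$ for every constant $k$. Let $g(z\mid X)$ be the conditional density of $Z$. Bounding it below on $[-L,L]$ gives, for some $C_1>0$,
$$\operatorname{Var}(\psi(Z)\mid X)\ge C_1\,g(0\mid X)\,e^{-L|\beta^TX|/\sigma^2}.$$
Given $Z=0$, the pair $(S,\beta^TX)$ is centered Gaussian. Jensen's inequality, conditionally on $S$, therefore gives
$$Q(\psi)\ge C_1f(0)\,E\big[R(S)e^{-C_2(1+|S|)}\mid Z=0\big]$$
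for some finite $C_2$. This is infinite when $\vartheta>1/(1-\kappa^2)$. Hence $\mathcal H=\{0\}$. ∎

### B.3 Proof of Corollary 1

Let $Z_1,Z_0$ be the standardized outcomes and $\varsigma_1,\varsigma_0$ the outcome standard deviations. We may couple the outcomes to be conditionally independent given $X$. Put $r_1=r$ and $r_0=1/r$. Under the normalization $E[Z_t\psi^{(t)}(Z_t)]=\varsigma_t$, the variance of the difference is
$$\bar Q=E\{\psi^{(1)}(Z_1)-\psi^{(0)}(Z_0)\}^2+\sum_tE[r_t\operatorname{Var}(\psi^{(t)}(Z_t)\mid X)].$$
The maximal correlation of the Gaussian pair $(Z_1,Z_0)$ is less than one. So $\bar Q$ is equivalent to the sum of the two one-arm forms, and it has a unique constrained minimizer. For some multipliers $l_t$, this minimizer satisfies
$$\bar Q(\psi,\phi)=\sum_tl_tE[Z_t\phi^{(t)}(Z_t)]\quad\text{for all }\phi\text{ with }\bar Q(\phi)<\infty.$$

Test with $\phi^{(t)}=\chi\circ\psi^{(t)}$. The first term of $\bar Q$ contributes a nonnegative amount because $\chi$ is nondecreasing. We obtain (5), summed over the arms, with the right side multiplied by $\max_t|l_t|$.

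Run the iteration of B.1 on two disjoint copies of $[0,\infty)$, each carrying $\nu$. The construction in B.2 supplies (a) and (b) for both copies, using the larger $\varrho$, the larger $d_j$ and a sufficiently large $z_1$. Both functions are therefore bounded.

The linear pair is feasible, has Hahn's variance and is unbounded. Uniqueness gives the strict inequality. ∎

## Appendix C: Proof of Theorem 4

We repeatedly use $Q(\phi)\le E[\phi(Z)^2/p]$. It shows that bounded odd functions belong to $\mathcal H$, and that uniformly bounded convergence in probability implies convergence in $Q$.

Fix $\psi^\circ=B'\operatorname{sign}(s)$ with $1/E|s|<B'<B$. The set $\mathcal C_B$ is closed and convex and contains $\psi^\circ$. Its minimum-norm element satisfies $\langle\psi_B,s\rangle=1$ and
$$Q(\psi)\ge V_B+Q(\psi-\psi_B)\qquad(\psi\in\mathcal C_B).\tag{6}$$
Part (iii) follows because $\psi^*/I^*$ is the unique minimizer without the bound $B$.

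### C.1 Lower Bound

By Theorem 1, the influence function is $D_\psi$ with $\langle\psi,s\rangle=1$. Fix $0<t<\|\psi\|_\infty$ and put $q(X)=P(\psi(Z)>t\mid X)$. This is positive almost surely, by oddness and Assumption 1.

Take $\varepsilon_n=n^{-1/2}1\{q>u\}$ with $u>0$. Draw outliers from the law of $Y^{(1)}$ given $X$ and $\psi(Z)>t$. The likelihood ratio of one observation is $1+n^{-1/2}k$, where
$$k=T1\{q>u\}\big[1\{\psi(Z)>t\}/q-1\big]$$
is bounded and centered. By Le Cam's third lemma, the limit law of the estimator is shifted by
$$E[D_\psi k]\ge E[1\{q>u\}(t-m_\psi)].$$
The right side tends to $t$ as $u\downarrow0$. Hence $B$-resistance implies $t\le B$, and so $\psi\in\mathcal C_B$.

### C.2 Attainment

Couple the contaminated data with clean data, and let $\Xi$ indicate replacement. Below, $Z$ is the clean residual, and expectations treat estimates from earlier folds as fixed. Put $W=T/p$. Then
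$$EW^2<\infty,\qquad E(\hat W-W)^2=O_p(n^{-1}),\qquad E[W^2\Xi]+E[W\Xi]=O(n^{-1/2}).$$

*Preliminary estimate.* At $\mu\pm Ln^{-1/2}$, the criterion of Step 2 differs from $\mathbb P_2[W\tanh(Z\mp Ln^{-1/2})]$ by $O_p(n^{-1/2})$, uniformly in $L$. The latter has mean $\mp Ln^{-1/2}\{E\operatorname{sech}^2Z+o(1)\}$ and variance at most $4EW^2/n$. By monotonicity, $\Delta:=\tilde\mu-\mu=O_p(n^{-1/2})$.

*Uniform approximation.* Functions in Step 3 satisfy $\|\psi'\|_\infty\le K$ and $\|\psi''\|_\infty\le2K^{3/2}$. Put $D_{\psi,m}=W\{\psi(Z)-m\}+m$. Then
$$|\hat D_{\psi,m}-D_{\psi,m}|\le2B|\hat W-W|+W(K|\Delta|+2B\Xi).\tag{7}$$
The right side tends to zero in probability, in both empirical and population $L^2$.

On $\{W\le L\}$, $D_{\psi,m}^2$ is a quadratic form in $(c,c')$ with $4K^2$ bounded entries. Its empirical mean thus has uniform error $O_p(K^4n^{-1/2})$ for fixed $L$. On $\{W>L\}$, use the integrable envelope $B^2(2W+1)^2$ and let $L\to\infty$. Uniformly over the norm constraints of Step 3, we obtain
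$$\mathbb P_3\hat D_{\psi,m}^2=ED_{\psi,m}^2+o_p(1)=Q(\psi)+E[r(m-m_\psi)^2]+o_p(1).\tag{8}$$
The derivative bounds, Chebyshev's inequality and $E\psi'(Z)=\langle\psi,s\rangle$ likewise give, uniformly,
$$\mathbb P_3[\hat W\psi'(Y-\tilde\mu)]=\langle\psi,s\rangle+O_p(K^2n^{-1/2}).\tag{9}$$

*Convergence of the fitted functions.* For small $u>0$, the function $(1-u)\psi_B+u\psi^\circ$ is close to $\psi_B$ in $Q$ and satisfies both constraints of $\mathcal C_B$ strictly. Approximate it, keeping the same sup-norm bound, by a continuous odd function with compact support in $\mathbb R\setminus\{0\}$. Such a function has the form $ze^{-z^2/2}H(e^{-z^2/2})$ with $H\in C[0,1]$. By the Weierstrass theorem it is a uniform limit of finite combinations of $h_1,h_2,\dots$. Its conditional mean can be approximated in $L^2(r\,dP_X)$ by combinations of the $\iota_k$ bounded by $B$.

There are thus fixed pairs with $ED_{\psi,m}^2$ arbitrarily close to $V_B$ that are feasible with probability tending to one. By (8) and (9),
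$$Q(\hat\psi)+E[r(\hat m-m_{\hat\psi})^2]\le V_B+o_p(1),\qquad\langle\hat\psi,s\rangle\ge1-o_p(1).$$
Mixing $\hat\psi$ with an $o_p(1)$ fraction of $\psi^\circ$ places it in $\mathcal C_B$. So (6) gives
$$Q(\hat\psi-\psi_B)+E[r(\hat m-m_{\hat\psi})^2]=o_p(1).\tag{10}$$
Since $r>0$ and the functions are bounded, also $E(\hat m-m_{\hat\psi})^2=o_p(1)$.

*Update.* Write $\hat D=\hat D_{\hat\psi,\hat m}$. By (7) and (10), $E(\hat D-D_{\psi_B})^2=o_p(1)$. Conditional Chebyshev gives
$$\mathbb P_4\hat D=\mathbb P_4D_{\psi_B}+E\hat D+o_p(n^{-1/2}).$$
Put $\check\psi=\hat\psi(\cdot-\Delta)$, and let
$$\bar m(x)=E[\check\psi(Z)\mid X=x],\qquad\tilde m(x)=E[\hat\psi(Y-\tilde\mu)\mid T=1,X=x].$$
The second mean is taken under contamination. Then
$$E\hat D=E\tilde m+E[(p/\hat p-1)(\tilde m-\hat m)].$$
The last term is $o_p(n^{-1/2})$, by (4) and $E(\tilde m-\hat m)^2=o_p(1)$. Since $f'\in L^1$ and $|\hat\psi|\le B$,
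$$E\bar m=\int\hat\psi(z)f(z+\Delta)\,dz=-\Delta\langle\hat\psi,s\rangle+o_p(n^{-1/2})=-\Delta+o_p(n^{-1/2}).$$
Finally, $|\bar m|\le B$ implies
$$-\eta n^{-1/2}(B+\bar m)\le\tilde m-\bar m\le\eta n^{-1/2}(B-\bar m).$$
Hence $|E\tilde m-E\bar m|\le\eta Bn^{-1/2}+o_p(n^{-1/2})$. Averaging over the rotations,
$$\sqrt n(\hat\mu_B-\mu)=n^{-1/2}\sum_{i=1}^nD_{\psi_B}(O_i)+R_n,\qquad|R_n|\le\eta B+o_p(1),$$
where the $O_i$ are the clean observations. Taking $\eta=0$ gives asymptotic linearity, and regularity follows because $D_{\psi_B}$ is a gradient. ∎

## Appendix D: Proof of Theorem 5

Use the sign convention of B.2, so that $r=e^{aS}$. Let $E_c$ denote expectation under the law tilted by $e^{aS-a^2/2}$. Under it, $Z$ and $Z'$ are $N(c,1)$ with correlation $\varrho$.

Let $\mathsf P$ be their conditional expectation operator. Its eigenvalues are $1,\varrho,\varrho^2,\dots$. Thus
$$Q(\psi)=\langle\psi,\psi\rangle+e^{a^2/2}\mathcal E(\psi),\qquad\mathcal E(\psi)=E_c[\psi(I-\mathsf P)\psi],$$
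and $\sigma^2\operatorname{Var}_c\psi\le\mathcal E(\psi)\le\operatorname{Var}_c\psi$. Applying the lower inequality to truncations shows that $\mathcal H\subset L^2(N(c,1))$.

*Part (i).* The normalized function $\bar h_\gamma=(1+\gamma)^{3/2}h_\gamma$ has $\langle\bar h_\gamma,s\rangle=1$. Its derivative at $\gamma=0$ is $-H_3/2$, where $H_3(z)=z^3-3z$. Since $\langle h_0,H_3\rangle=0$, conditional Gaussian integration by parts gives
$$\frac{d}{d\gamma}V(h_\gamma)\Big|_{\gamma=0}=-Q(h_0,H_3)=-\sigma^2E[rH_3'(Z)]=-3\sigma^2c^2e^{a^2/2}.$$

*Part (ii).* Put $\mathsf t(z)=\tanh(cz)$ and $\mathsf q(z)=\operatorname{sech}(cz)$. Then
$$b_1:=E[Z\mathsf t(Z)]\to\sqrt{2/\pi},\qquad b_2:=E\mathsf q(Z)\sim\sqrt{\pi/2}\,/c.$$
For odd $\psi$ and any constant $k$, symmetrization gives
$$E_c(\psi-k)^2=e^{-c^2/2}\big\{E[(\psi-k\mathsf t)^2\cosh(cZ)]+k^2b_2\big\}.\tag{11}$$
Taking $\psi=\mathsf t$ and $k=1$ shows that
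$$V(\mathsf t)\le\{1+e^{(a^2-c^2)/2}b_2\}/b_1^2\sim v_a.$$

For the lower bound, put $A=b_1/b_2=O(c)$ and
$$G(z)=e^{c^2/2}\{z\mathsf q(z)-A(1-\mathsf t(z))\}.$$
We have $G(z)e^{cz-c^2/2}=z+\{z\mathsf t(z)-A\mathsf q(z)\}$, and the term in braces is even. Therefore $E_cG=0$, $E_c[\psi G]=\langle\psi,s\rangle$ for odd $\psi$, and
$$E_cG^2=e^{c^2/2}\{E[Z^2\mathsf q(Z)]+b_1^2/b_2\}\sim e^{c^2/2}b_1^2/b_2 .$$

Also $|G(z)|\le2e^{c^2/2}(|z|+A)\min(1,e^{-cz})$, which gives $E_c|G|^{1+\varrho}=O(c^{1+\varrho}e^{\varrho c^2/2})$. Gaussian hypercontractivity (Nelson, 1973) states that $E_c[G\,\mathsf PG]\le(E_c|G|^{1+\varrho})^{2/(1+\varrho)}$. Hence
$$E_c[G\,\mathsf PG]=O\big(c^2e^{c^2\varrho/(1+\varrho)}\big)=o(E_cG^2).$$
On centered functions, $(I-\mathsf P)^{-1}\le I+\sigma^{-2}\mathsf P$. By Cauchy–Schwarz, uniformly in $\psi\in\mathcal H$,
$$\langle\psi,s\rangle^2\le\mathcal E(\psi)\,E_c[G(I-\mathsf P)^{-1}G]\le(1+o(1))\,\mathcal E(\psi)\,e^{c^2/2}b_1^2/b_2 .$$
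Thus $V(\psi)\ge(1-o(1))v_a$. For fixed $B>\sqrt{\pi/2}$, the function $\mathsf t/b_1$ eventually belongs to $\mathcal C_B$, so $I^*V_B\to1$.

*Part (iii).* Since $\varrho<1$,
$$\mathcal E(\operatorname{sign})=4P_c(Z<0<Z')\sim4\Phi(-c).$$
Moreover $\langle\operatorname{sign},s\rangle^2=2/\pi$. Hence $V(\operatorname{sign})\sim\sqrt{2\pi}\,e^{(a^2-c^2)/2}/c=(4/\pi)v_a$.

*Part (iv).* The hypothesis gives $\operatorname{Var}_c\psi_a=O(e^{-c^2/2}/c)$. Apply (11) with $k=E_c\psi_a$ to obtain
$$E(\psi_a-k\mathsf t)^2+k^2b_2=O(1/c).$$
So $\psi_a-k\mathsf t\to0$ in $L^2(f)$. The normalization gives $kb_1\to1$, and hence $\psi_a\to\sqrt{\pi/2}\operatorname{sign}$. The same argument applies along any subsequence.

The map $\gamma\mapsto\bar h_\gamma$ is continuous from $[0,\infty)$ into $L^2(f)$, and
$$\langle\bar h_\gamma,\bar h_\gamma\rangle=(1+\gamma)^3(1+2\gamma)^{-3/2}\to\infty\quad(\gamma\to\infty).$$
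Its image is therefore closed, and it does not contain $\sqrt{\pi/2}\operatorname{sign}$. No choice $\gamma=\gamma(a)$ can have $V(h_\gamma)=O(v_a)$ along a subsequence. ∎
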